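\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proofbox}{\hspace*{\fill}{$\Box$}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\proofbox\medskip}

\begin{document}

\title{\bf When the Steklov Trajectory Method Finds the Global Minimizer: A Local-to-Global Principle and a Classification of Quartic Sign Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\sf The Steklov trajectory method convexifies a function by averaging it over a large cube, and then follows the minimizer as the cube shrinks. In several variables it can fail in two ways: the Hessian may become singular, or the trajectory may end at a non-global minimizer. We show that the second failure implies the first in other coordinates. Precisely, let $f$ be a quartic polynomial whose leading form is positive definite and convex. If no linear change of variables produces a singular Hessian on the trajectory, then every such trajectory ends at a global minimizer. The hypothesis holds exactly when no average of $f$ over a full-dimensional parallelepiped has a degenerate global minimizer. The underlying principle is valid for all $C^2$ functions satisfying a growth condition: a stationary point that persists nondegenerately under averaging along all segments, up to a length depending on $f$, is the unique global minimizer. For the same functions, each global minimizer is connected to the minimizer of any strictly convex average by stationary points of averages over windows of varying shape. This connection is non-constructive and may contain singular points. Finally, among the sign patterns of quartic polynomials that contain all linear terms and leave the pure squares free, we determine those on which the original method is generically correct.}
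\end{abstract}

\section{Introduction}

Global minimization of a {\em multivariate quartic polynomial} (MQP) is a basic model in signal processing and distance geometry \cite{MW,QT}, and it is NP-hard \cite{LZ}. A long-standing heuristic is to smooth the objective until it is convex, and to track the minimizer while the smoothing is removed.

Ar{\i}kan, Burachik and Kaya \cite{ABK} used the Steklov average for this purpose. They proved that the resulting trajectory reaches the global minimizer of a univariate quartic with a unique minimizer. A related univariate theory for the heat kernel is given in \cite{Wang}.

In \cite{BK}, Burachik and Kaya extended the method to MQPs by averaging over cubes. We refer to their procedure as Algorithm~1. They exhibited a bivariate polynomial on which it breaks down at a singular Hessian. They also found a more troubling instance, Problem~Q64, on which it runs to completion and returns a non-global minimizer. Their convergence guarantee covers separable polynomials. They asked which non-separable problems the method can solve, and suggested studying it for general multivariate functions.

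Several kinds of guarantee are available for other smoothing homotopies. The analysis in \cite{HLS} assumes that the global minimizers of successive smoothings are close and lie in regions of strong convexity. The result of \cite{MF} bounds the value at the endpoint, and \cite{ADGM} treats a planted random model. Anisotropic Gaussian smoothing is combined with gradient methods in \cite{SZRW}. In a different direction, the relaxations or optimality conditions in \cite{KK,HYY,ZC} are exact under sign conditions or under strong regularization. We are not aware of a result in several variables that derives global optimality from the nonsingularity of smoothing trajectories alone.

In the present paper we obtain such a result by letting the averaging window change its shape. As in \cite{QT}, a polynomial is called {\em normal} if its leading form is positive away from the origin. Our results are the following.

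\begin{itemize}
\item Theorem~\ref{thm:test} concerns $C^2$ functions satisfying the growth condition (G) below, which include normal polynomials of every degree. A stationary point that can be continued, with nonsingular Hessian, under averaging along every segment up to a certain length is the unique global minimizer.
\item Theorem~\ref{thm:main} concerns normal MQPs with convex leading form. If Algorithm~1 runs without breakdown in all linear coordinate systems, then it is correct in all of them. This is the case if and only if no average over a full-dimensional window has a degenerate global minimizer.
\item Theorem~\ref{thm:connect} needs no nonsingularity. Under (G), every global minimizer is connected to the minimizer of any strictly convex average through stationary points of averages over varying windows.
\item Theorem~\ref{thm:signs} classifies the sign patterns of MQPs, with all linear terms present and the coefficients of $x_i^2$ free, on which Algorithm~1 is generically correct in the given coordinates. For every other such pattern it returns a wrong answer, without breaking down, on a relatively open set.
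\end{itemize}

In particular, Algorithm~1 is correct for every $n$ on the test family of \cite[Section~4.1]{BK}, where only local optimality was verified for large $n$. Our results do not give an efficient method for all MQPs. The hypotheses of Theorems~\ref{thm:test} and~\ref{thm:main} involve a continuum of windows, and the windows in Theorem~\ref{thm:connect} depend on the minimizer.

Two univariate identities from \cite{ABK} are essential to us. The first says that $f$ has equal values at the two ends of a stationary window, as in the mountain-climbing problem \cite{Whit}. The second relates the values and curvatures of a quartic at two stationary points. We apply them along a direction that is itself an unknown, determined by a fixed point theorem in the first case and by a differential equation in the second.

Section~\ref{sec:windows} introduces variable windows. Section~\ref{sec:traj} proves Theorems~\ref{thm:test}--\ref{thm:connect}. Section~\ref{sec:classes} contains the classification and revisits the test problems of \cite{BK}, and Section~\ref{sec:concl} concludes.

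\section{Steklov Convexification with Variable Windows}
\label{sec:windows}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and $B[0,L]$ for the closed ball of radius $L$ about the origin.

\begin{definition}\rm
Let $f\in C^2(\dR^n)$ and $A\in\dR^{n\times n}$. The {\em Steklov function with window} $A$ is
\[
\mu_f(x,A):=2^{-n}\int_{[-1,1]^n}f(x+A\xi)\,d\xi\,.
\]
For $w\in\dR^n$, the {\em segment window} $A=we_1^T$ gives
\[
\nu_f(x,w):=\frac12\int_{-1}^1 f(x+\xi w)\,d\xi\,.
\]
\end{definition}

The function studied in \cite{BK} is $\mu_f(x,tI)$. Since $\mu_{f\circ A}(y,tI)=\mu_f(Ay,tA)$, an invertible window amounts to a linear change of variables. For segment windows, the fundamental theorem of calculus gives
\begin{equation}\label{chord}
\langle\nabla_x\nu_f(x,w),w\rangle=\tfrac12\big(f(x+w)-f(x-w)\big)\,.
\end{equation}

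We use the following growth condition.
\begin{itemize}
\item[(G)] $f\in C^2(\dR^n)$, $\|\nabla f(y)\|\to\infty$ as $\|y\|\to\infty$, and there is $\kappa>0$ such that $\langle\nabla f(y),y\rangle\ge\kappa\|y\|\,\|\nabla f(y)\|$ for all large $\|y\|$.
\end{itemize}
By Euler's identity, every normal polynomial of positive degree satisfies (G). So does its sum with a $C^2$ function of bounded gradient, which covers the Rastrigin and Griewank functions.

\begin{lemma}\label{lem:growth}
Let $f$ satisfy {\rm (G)}.
\begin{itemize}
\item[(a)] For every $M>0$ there is $L>M$ such that, whenever $\|b\|\le M$ and $\|y\|\ge L$,
\[
\langle\nabla f(y),y-b\rangle\ge\tfrac{\kappa}{2}\,\|y-b\|\,\|\nabla f(y)\|>0\,.
\]
\item[(b)] The function $f$ is coercive. There is $r>0$ such that
\begin{equation}\label{ray}
f\big(u+(\rho+2r)e\big)>f(u+\rho e)
\end{equation}
for every global minimizer $u$, every unit vector $e$ and every $\rho\ge0$.
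\end{itemize}
\end{lemma}
\begin{proof}
(a) For large $\|y\|$ the left-hand side is at least $(\kappa\|y\|-M)\|\nabla f(y)\|$, and $\kappa\|y\|-M\ge\frac\kappa2(\|y\|+M)$.

(b) The radial derivative of $f$ tends to $+\infty$, so $f$ is coercive. Choose $M$ so that $B[0,M]$ contains all global minimizers, and take $L$ from (a). Put $c:=\max_{B[0,L]}f$, and choose $r>L$ so that $f>c$ outside $B[0,r]$. Let $y=u+\rho e$. If $\|y\|\le L$, then $\|y+2re\|>r$, and so $f(y+2re)>c\ge f(y)$. If $\|y\|>L$, then the part of the ray beyond $y$ lies outside $B[0,L]$, and $f$ increases strictly along it by (a) with $b=u$.
\end{proof}

\begin{remark}[Persistence]\label{rem:pers}\rm
A {\em regular branch} of an equation $G(x,\tau)=0$ is a continuous family of solutions $x(\tau)$ at which $D_xG$ is nonsingular. Here $G$ and $D_xG$ are continuous in all variables and parameters. We use two standard consequences of the implicit function theorem. Two regular branches over an interval coincide if they agree at one point. A regular branch over a compact set of values of $\tau$ persists under small changes of any additional parameter, and is jointly continuous in $\tau$ and that parameter.
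\proofbox
\end{remark}

\subsection{Quartic polynomials}

Let $f$ be a normal MQP with leading form $p$. For a symmetric matrix $\Sigma$, put
\[
q_\Sigma(x):=\langle\Sigma,\nabla^2f(x)\rangle\,,\qquad f_\Sigma:=f+\tfrac12q_\Sigma\,,\qquad C_\Sigma:=\nabla^2q_\Sigma\,.
\]
The matrix $C_\Sigma$ is constant, and $C:=C_I$ is the matrix used in \cite{BK}. The odd moments of the cube vanish, so Taylor's formula gives, as in \cite[Theorem~1]{BK},
\begin{equation}\label{quartic}
\mu_f(x,A)=f_{AA^T/3}(x)+\mbox{a term independent of }x\,.
\end{equation}
Hence Algorithm~1 applied to $f\circ A$ follows, in the original coordinates, stationary points of $f_{s\Sigma}$ with $\Sigma=AA^T$ and $s=t^2/3$.

\begin{lemma}\label{lem:start}
Let $f$ be a normal MQP and let $C_\Sigma\succ0$. The stationary points of all the functions $f_{s\Sigma}$, $s\ge0$, lie in one ball. For large $s$ there is exactly one, and it is a nondegenerate global minimizer.
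\end{lemma}
\begin{proof}
Both $\langle\nabla f(x),x\rangle$ and $\langle\nabla q_\Sigma(x),x\rangle$ are positive outside some ball. On that ball, $\nabla^2f+\frac s2C_\Sigma\succ0$ for large $s$, as in \cite[Theorem~2]{BK}. Finally, $f_{s\Sigma}$ is coercive.
\end{proof}

\begin{definition}\rm
In the setting of Lemma~\ref{lem:start}, the {\em $\Sigma$-trajectory} is the regular branch of $\nabla f_{s\Sigma}(x)=0$ that starts at large $s$ and is continued downwards as far as possible. It {\em breaks down} if it does not extend to all $s>0$. Algorithm~1 {\em solves} $f$ if the $I$-trajectory does not break down and its limit as $s\to0$ is a global minimizer of $f$.
\end{definition}

The trajectory solves the ODE of \cite{BK}, that is, $\nabla_{xx}\mu_f\,\dot x+\nabla_{tx}\mu_f=0$. It is bounded, so it can break down only at a singular Hessian. Otherwise it has a limit at $s=0$, being a bounded semialgebraic curve.

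\begin{remark}\label{rem:compact}\rm
With $\tau=s/(1+s)$, the equation of the trajectory is
\begin{equation}\label{compact}
(1-\tau)\nabla f(x)+\tfrac\tau2\nabla q_\Sigma(x)=0\,.
\end{equation}
At $\tau=1$ this is a nonsingular linear system. A trajectory defined on $[s_1,\infty)$ is bounded, so it extends to a regular branch of \eqref{compact} over a compact interval ending at $\tau=1$. By Remark~\ref{rem:pers}, this branch persists under small changes of $\Sigma$ and of the coefficients of $f$. By the uniqueness in Lemma~\ref{lem:start}, the perturbed branch is the trajectory of the perturbed problem.
\proofbox
\end{remark}

Every Steklov function of $f$ has leading form $p$. Thus $f$ can be convexified on all of $\dR^n$, as Step~1 of Algorithm~1 requires, only if $p$ is convex.

\begin{lemma}\label{lem:convex}
Let $f$ be a normal MQP with convex leading form $p$, and put $p_0:=\min_{\|z\|=1}p(z)$. If $\Sigma\succ0$, then $C_\Sigma\succ0$. If $\Sigma\succeq0$, then $\langle\Sigma,C_\Sigma\rangle\ge24p_0\|\Sigma\|^2$.
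\end{lemma}
\begin{proof}
We have $C_{zz^T}=2\nabla^2p(z)\succeq0$ and $z^TC_{zz^T}z=24p(z)$. By linearity, $\Sigma\succeq\Sigma'$ implies $C_\Sigma\succeq C_{\Sigma'}$. So if $\|z\|=1$ and $\Sigma\succeq\sigma zz^T$ with $\sigma\ge0$, then $z^TC_\Sigma z\ge24\sigma p_0$. The first claim follows by taking $\sigma$ to be the least eigenvalue of $\Sigma$. For the second, apply the inequality to each member of an orthonormal eigenbasis, multiply by its eigenvalue, and sum.
\end{proof}

\section{Global Optimality of Steklov Trajectories}
\label{sec:traj}

\subsection{A local-to-global principle}

Given a stationary point $x^*$ of $f$, we may run the trajectory backwards from $x^*$, averaging along a single direction $e$. The next theorem says that if $x^*$ is not the global minimizer, then some direction exposes this.

\begin{theorem}[Local-to-Global Principle]\label{thm:test}
Let $f$ satisfy {\rm (G)}, let $r$ be as in Lemma~\ref{lem:growth}(b), and let $x^*\in\dR^n$. Suppose that, for every unit vector $e$, the equation $\nabla_x\nu_f(x,te)=0$ has a regular branch over $0\le t\le r$ that starts at $x^*$. Then $x^*$ is the unique global minimizer of $f$.
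\end{theorem}
\begin{proof}
By Remark~\ref{rem:pers}, the given branches are jointly continuous in $(t,e)$. They agree at $t=0$, so together they form a regular branch $x(w)$ of $\nabla_x\nu_f(x,w)=0$ over $w\in B[0,r]$, with $x(0)=x^*$.

Fix a global minimizer $u$, and put $g:=f+\varepsilon\|\cdot-u\|^2$ with $\varepsilon>0$. Then $u$ is the only global minimizer of $g$, and \eqref{ray} holds for $g$ at $u$. For small $\varepsilon$, persistence gives a continuous family $x_\varepsilon(w)$, $w\in B[0,r]$, with $\nabla_x\nu_g(x_\varepsilon(w),w)=0$.

Let $P$ be the projection onto $B[0,r]$. By Brouwer's theorem, the map $w\mapsto P(u-x_\varepsilon(w))$ has a fixed point $w$. Thus
\[
u-x_\varepsilon(w)=\theta w\,,
\]
where either $\theta=1$, or $\theta>1$ and $\|w\|=r$. By \eqref{chord}, $g$ takes the same value at the two points $x_\varepsilon(w)\pm w$, that is,
\[
g\big(u-(\theta-1)w\big)=g\big(u-(\theta+1)w\big)\,.
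\]
If $\theta>1$, this contradicts \eqref{ray} with $e=-w/r$. Hence $\theta=1$ and $g(u-2w)=g(u)$, which forces $w=0$. Therefore $x_\varepsilon(0)=u$. Letting $\varepsilon\to0$ gives $x^*=u$, and $u$ was an arbitrary global minimizer.
\end{proof}

For MQPs the principle yields a characterization in terms of Algorithm~1 itself.

\begin{theorem}[No Breakdown Implies Correctness]\label{thm:main}
Let $f$ be a normal MQP with convex leading form. The following are equivalent.
\begin{itemize}
\item[(i)] For every invertible $A$, the trajectory of Algorithm~1 for $f\circ A$ does not break down.
\item[(ii)] For every $\Sigma\succ0$, the function $f_\Sigma$ has exactly one global minimizer, and it is nondegenerate.
\item[(iii)] For every $\Sigma\succ0$, all global minimizers of $f_\Sigma$ are nondegenerate.
\end{itemize}
In this case every trajectory in {\rm (i)} consists of global minimizers of the corresponding Steklov functions, and Algorithm~1 solves $f\circ A$ for every invertible $A$.
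\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:start} and~\ref{lem:convex}, the $\Sigma$-trajectory is defined for every $\Sigma\succ0$.

(i)$\Rightarrow$(ii). Let $x(\Sigma)$ be the point of the $\Sigma$-trajectory at $s=1$. It is a nondegenerate stationary point of $f_\Sigma$, and it is continuous in $\Sigma\succ0$ by Remark~\ref{rem:compact}. Fix $\Sigma_0\succ0$ and put $g:=f_{\Sigma_0}$. By \eqref{quartic}, $\nu_g(\cdot,w)$ differs from $f_{\Sigma_0+ww^T/3}$ by a constant. So $w\mapsto x(\Sigma_0+ww^T/3)$ supplies the branches required by Theorem~\ref{thm:test} for $g$. Hence $x(\Sigma_0)$ is the unique global minimizer of $g$.

(ii)$\Rightarrow$(i) and the last assertion. Throughout the rest of the proof, $c_1,c_2,\ldots$ and $K$ are positive constants that depend only on $f$. For $\Sigma\succeq0$,
\[
\langle\nabla f_\Sigma(x),x\rangle\ge c_1\|x\|^4-c_2(1+\tr\Sigma)(1+\|x\|^2)\,.
\]
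Thus every stationary point of $f_\Sigma$ satisfies
\begin{equation}\label{bound}
\|x\|\le c_3(1+\tr\Sigma)^{1/2}\,.
\end{equation}
Limits of global minimizers are global minimizers. So, under (ii), the global minimizer of $f_{s\Sigma}$ is continuous in $s>0$ and forms a regular branch. This branch is the $\Sigma$-trajectory, and its limit minimizes $f$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(ii). Suppose that $f_{\Sigma_1}$ has two global minimizers for some $\Sigma_1\succ0$. Let
\[
{\cal T}:=\{\Sigma\succeq\Sigma_1\::\: f_\Sigma\mbox{ has at least two global minimizers}\}\,.
\]
This set is closed. Indeed, by \eqref{bound} we may pass to limits of pairs of distinct minimizers. If the two limits coincided, they would give a degenerate global minimizer, contrary to (iii). We now select an extremal element of $\cal T$ and reach a contradiction there.

{\em Step 1: an inequality at a tie.} Let $u\ne v$ be global minimizers of $f_\Sigma$, and put $w:=v-u$ and $m:=(u+v)/2$. Then
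\[
f_\Sigma(u+\rho w)-f_\Sigma(u)=p(w)\rho^2(1-\rho)^2\,,
\]
and differentiating twice at $\rho=1/2$ gives $w^T\nabla^2f(m)w+\frac12w^TC_\Sigma w=-p(w)<0$. Since $\nabla^2p\succeq0$ and $\nabla^2(f-p)$ is affine, we have $\nabla^2f(m)\succeq-c_4(1+\|m\|)I$. With \eqref{bound}, this yields
\begin{equation}\label{tie}
w^TC_\Sigma w<K(1+\tr\Sigma)^{1/2}\|w\|^2\,.
\end{equation}
Define
\[
J(\Sigma):=\tfrac23K(1+\tr\Sigma)^{3/2}-\tfrac12\langle\Sigma,C_\Sigma\rangle\,.
\]
The fourth derivative of $f$ is symmetric, so $\nabla J(\Sigma)=K(1+\tr\Sigma)^{1/2}I-C_\Sigma$. Thus \eqref{tie} says that $\langle\nabla J(\Sigma),ww^T\rangle>0$. By Lemma~\ref{lem:convex}, $J(\Sigma)\to-\infty$ as $\|\Sigma\|\to\infty$ with $\Sigma\succeq0$. Hence $J$ attains its maximum over $\cal T$ at some $\Sigma^*$.

{\em Step 2: one branch is optimal just beyond $\Sigma^*$.} By (iii) and \eqref{bound}, $f_{\Sigma^*}$ has finitely many global minimizers $u_1,\ldots,u_k$, with $k\ge2$. They extend to distinct smooth branches $u_j(\Sigma)$ of stationary points. For $\Sigma$ near $\Sigma^*$, every global minimizer of $f_\Sigma$ lies on one of these branches. By Step~1 there is $\gamma>0$ such that $\langle\nabla J(\Sigma^*),ww^T\rangle>\gamma\|w\|^2$ for all $w=u_i-u_j$ with $i\ne j$. Consider the nonempty convex set
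\[
U:=\{\Sigma^*+Z\::\: Z\succeq0,\ \ \tr Z<\delta,\ \ \langle\nabla J(\Sigma^*),Z\rangle>\gamma\tr Z\}\,.
\]
For small $\delta>0$ we have $J>J(\Sigma^*)$ on $U$, so $U$ does not meet $\cal T$. The sets of $\Sigma\in U$ for which $u_j(\Sigma)$ is a global minimizer are therefore disjoint. They are also relatively closed and cover $U$. Since $U$ is connected, one branch, say $u_1(\Sigma)$, is the unique global minimizer throughout $U$.

{\em Step 3: a flow that preserves ties.} Solve, for small $\lambda\ge0$,
\[
\Sigma'(\lambda)=ww^T\,,\qquad w:=u_2(\Sigma(\lambda))-u_1(\Sigma(\lambda))\,,\qquad\Sigma(0)=\Sigma^*\,.
\]
By the choice of $\gamma$, $\Sigma(\lambda)\in U$ for small $\lambda>0$. At a given $\lambda$, put $h(\rho):=f_\Sigma(u_1+\rho w)$ and $D(\lambda):=h(1)-h(0)$. Every polynomial $h$ of degree at most four satisfies
\[
h(1)-h(0)=\tfrac12\big(h'(0)+h'(1)\big)-\tfrac1{12}\big(h''(1)-h''(0)\big)\,.
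\]
Here $h'(0)=h'(1)=0$, which is the case used in \cite[Lemma~3]{ABK}. Both $u_1$ and $u_2$ are stationary, and $\nabla^2f_\Sigma-\nabla^2f$ is constant in $x$. Therefore
\[
D'(\lambda)=\tfrac12w^T\big(\nabla^2f(u_2)-\nabla^2f(u_1)\big)w=\tfrac12\big(h''(1)-h''(0)\big)=-6D(\lambda)\,.
\]
Since $D(0)=0$, we get $D\equiv0$. So $u_2$ is a second global minimizer at points of $U$, contradicting Step~2.
\end{proof}

\begin{remark}\label{rem:diag}\rm
The experiments in \cite{BK} concern the polynomials
\begin{equation}\label{diag}
f(x)=\sum_{i=1}^na_ix_i^4+x^TBx+d^Tx\,,\qquad a_i>0\,,\quad B=(b_{ij})\mbox{ symmetric}\,.
\end{equation}
For these, $f_\Sigma=f+6\sum_ia_i\Sigma_{ii}x_i^2$ up to a constant. It is therefore enough to take positive diagonal $A$ in Theorem~\ref{thm:main}(i). Whenever Algorithm~1 returns a wrong answer for \eqref{diag}, it breaks down after some rescaling of the individual variables.
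\proofbox
\end{remark}

\subsection{Continuation through singular points}

If singular Hessians are allowed, then variable windows always lead to the global minimizers. We use Browder's theorem \cite{Brow}: if $X\subset\dR^n$ is compact and convex and $\Phi:X\times[0,1]\to X$ is continuous, then the set $\{(x,\lambda):\Phi(x,\lambda)=x\}$ has a connected component that meets both $X\times\{0\}$ and $X\times\{1\}$.

\begin{theorem}[Connection to the Global Minimizers]\label{thm:connect}
Let $f$ satisfy {\rm (G)}. Suppose that $\mu_f(\cdot,A_0)$ has only one stationary point $x_0$, as is the case if it is strictly convex. Then, for every global minimizer $u$ of $f$, the points $(x_0,A_0)$ and $(u,0)$ lie in one compact connected subset of
\[
{\cal Z}:=\{(x,A)\::\:\nabla_x\mu_f(x,A)=0\}\,.
\]
If $f$ is a polynomial, they are joined by a continuous semialgebraic path in $\cal Z$.
\end{theorem}
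\begin{proof}
We deform $A_0$ into the segment that is centred at $x$ and has one end at $u$. Put
\[
A(x,\lambda):=(1-\lambda)A_0+\lambda(u-x)e_1^T\,,\qquad G(x,\lambda):=(\nabla_x\mu_f)\big(x,A(x,\lambda)\big)\,.
\]
Then $G(x,\lambda)$ is the average over $\xi\in[-1,1]^n$ of $\nabla f(y)$, where $y=(1-\lambda\xi_1)x+b$ and $b=(1-\lambda)A_0\xi+\lambda\xi_1u$. Here $1-\lambda\xi_1\ge0$, and $\|b\|\le M$ for a constant $M$. Take $L$ from Lemma~\ref{lem:growth}(a). If $\|y\|\ge L$, then $y-b$ is a positive multiple of $x$, so $\langle\nabla f(y),x/\|x\|\rangle\ge\frac\kappa2\|\nabla f(y)\|$. The points with $\|y\|<L$ make a bounded contribution. On the half of the cube where $\xi_1\le0$, we have $\|y\|\ge\|x\|-M$. Since $\|\nabla f\|\to\infty$, there is $R>\|u\|$ such that
\[
\langle G(x,\lambda),x\rangle>0\qquad\mbox{for }\|x\|=R\,,\ \lambda\in[0,1]\,.
\]

The same inequality holds for $G_\varepsilon(x,\lambda):=G(x,\lambda)+\varepsilon\lambda(x-u)$, $\varepsilon>0$. If $P$ is the projection onto $B[0,R]$, it follows that the fixed points of $x\mapsto P(x-G_\varepsilon(x,\lambda))$ are zeros of $G_\varepsilon$. By Browder's theorem, a compact connected set of zeros meets both $\lambda=0$ and $\lambda=1$. At $\lambda=0$ the only zero is $x_0$. At $\lambda=1$, \eqref{chord} with $w=u-x$ gives
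\[
\langle G_\varepsilon(x,1),x-u\rangle=\tfrac12\big(f(2x-u)-f(u)\big)+\varepsilon\|x-u\|^2\,,
\]
so the only zero is $u$.

As $\varepsilon\to0$, a subsequence of these sets converges in the Hausdorff metric. The limit is a compact connected set of zeros of $G$ that contains $(x_0,0)$ and $(u,1)$. Its image under $(x,\lambda)\mapsto(x,A(x,\lambda))$ is the required set. If $f$ is a polynomial, then $\cal Z$ is algebraic, and any two points of a connected component of $\cal Z$ are joined by a semialgebraic path \cite[Chapter~2]{BCR}.
\end{proof}

\begin{remark}\rm
Other stationary points need not have this property. Let $f=\sum_i(x_i^4-2x_i^2+\varepsilon x_i)$ with small $\varepsilon>0$. No stationary point of any $f_\Sigma$ has a zero coordinate, so the continuation cannot leave the negative orthant. Of the $3^n$ stationary points of $f$, only the global minimizer lies there.
\proofbox
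\end{remark}

\section{Non-separable Polynomials Solved by the Trajectory Method}
\label{sec:classes}

\subsection{A classification of sign patterns}

We now return to cubic windows in fixed coordinates. A {\em cross term} is a monomial that contains at least two variables. We denote the coefficients of $x_i$ and $x_ix_j$ ($i\ne j$) by $d_i$ and $2b_{ij}$.

\begin{definition}\rm
A {\em sign pattern} $\cal S$ assigns one of $-,0,+$ to each monomial of degree $1$ to $4$ other than $x_i^2$ and $x_i^4$, and assigns a nonzero sign to each $x_i$. The class ${\cal K}({\cal S})$ consists of the normal MQPs with $C\succ0$ whose coefficients have these signs. The pattern is {\em cooperative} if the following hold.
\begin{itemize}
\item[(C1)] The only cross terms present have the form $x_ix_j$ or $x_i^2x_j^2$.
\item[(C2)] For all $i\ne j$, the coefficient of $x_i^2x_j^2$ is nonpositive and $b_{ij}d_id_j\le0$.
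\item[(C3)] If $x_i^3$ is present, then $x_i$ occurs in no cross term.
\end{itemize}
A {\em trap} is a normal MQP with $C\succ0$ whose $I$-trajectory is a regular branch on all of $[0,\infty)$ and ends at a point that is not a global minimizer.
\end{definition}

Under (C3), each variable with a cubic term forms a separate univariate summand of $f$. We call $f$ {\em exceptional} if one of these summands is an even function after a translation. The exceptional polynomials lie on finitely many hypersurfaces in ${\cal K}({\cal S})$, and there are none if $\cal S$ has no cubic terms.

\begin{theorem}[Classification]\label{thm:signs}
Let $\cal S$ be a sign pattern in any number of variables.
\begin{itemize}
\item[(a)] If $\cal S$ is cooperative, then Algorithm~1 solves every non-exceptional $f\in{\cal K}({\cal S})$.
\item[(b)] Otherwise, the traps form a nonempty relatively open subset of ${\cal K}({\cal S})$.
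\end{itemize}
\end{theorem}

Part (a) rests on convexity in the squared variables. This is a classical device for problems with nonpositive couplings; see \cite{KK,HYY} for closely related results. Part (b) shows that no other sign pattern works. For its proof we need a way to build traps. We write $\Delta$ for the Laplacian in all variables, so that $f_{sI}=f+\frac s2\Delta f$.

\begin{lemma}\label{lem:trap}
Let $g(y)$ be $y^4-4y$ or $y^4+y^2$, and let $\eta(s)$ be its trajectory. Let $\varphi(x,y)$ be a quartic on $\dR^k\times\dR$ such that $\varphi(\cdot,0)$ is a normal quartic and $\nabla_{xx}\Delta\varphi\succ0$. Put
\[
\psi_s:=\big(\varphi+\tfrac s2\Delta\varphi\big)(\cdot,\eta(s))\,.
\]
Suppose that $\nabla\psi_s(x)=0$ has a regular branch $x(s)$ on $[0,\infty)$. Then this branch persists under small changes of $\varphi$. If $x(0)$ is not a global minimizer of $\psi_0$, then $\varphi+Ng$ is a trap for all large $N$.
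\end{lemma}
\begin{proof}
For the first choice of $g$ we have $\eta^3+3s\eta=1$, so $\eta(0)=1$ and $0<\eta(s)<1$ for $s>0$. For the second, $\eta\equiv0$. Both are regular branches on $[0,\infty)$. Since $\eta$ is bounded, the argument of Lemma~\ref{lem:start} shows that $x(s)$ is bounded. As in Remark~\ref{rem:compact}, both branches extend regularly to $\tau\in[0,1]$, which proves the first claim.

For large $N$, the polynomial $f:=\varphi+Ng$ is normal. It also has $C\succ0$, because the $x$-block of $C$ is $\nabla_{xx}\Delta\varphi$ and its last diagonal entry grows like $24N$. Write \eqref{compact} for $f$ and $\Sigma=I$, and divide the last equation by $N$. At $1/N=0$ the system is block triangular, and $(x,\eta)$ is a regular branch of it over $[0,1]$. This branch persists for large $N$ and is then the trajectory of $f$. Its endpoint $(x_N,y_N)$ tends to $(x(0),\eta(0))$. If $\psi_0(x')<\psi_0(x(0))$, then $f(x',y_N)<f(x_N,y_N)$ for large $N$.
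\end{proof}

\noindent Proof of Theorem~\ref{thm:signs}.
The cube is invariant under reflections of coordinates, and so are (C1)--(C3). We may therefore assume that every $d_i$ is negative.

(a) Translate each variable that has a cubic term so that this term vanishes. As $f$ is not exceptional, the new linear coefficient is nonzero, and after a reflection it is negative. For each $s\ge0$ we then have, up to a constant,
\[
f_{sI}(x)=\sum_{i,j}\alpha_{ij}x_i^2x_j^2+\sum_i\beta_i(s)x_i^2+\sum_{i\ne j}b_{ij}x_ix_j+\sum_id_ix_i\,,
\]
where $\alpha$ is symmetric, $d_i<0$, and $\alpha_{ij},b_{ij}\le0$ for $i\ne j$. Take absolute values and square roots of vectors coordinatewise. For $z\ne0$ we have $z^T\alpha z\ge|z|^T\alpha|z|=p(\sqrt{|z|})>0$, so $\alpha\succ0$.

If $x$ has a negative coordinate, then $f_{sI}(|x|)<f_{sI}(x)$. If $x\ge0$ and $x_i=0$, then $\partial_if_{sI}(x)<0$. So all global minimizers lie in the open positive orthant. On this orthant the function $z\mapsto f_{sI}(\sqrt z)$ has a positive definite Hessian, because $-\sqrt{z_iz_j}$ and $-\sqrt{z_i}$ are convex. Hence $f_{sI}$ has a unique global minimizer, and it is nondegenerate. By \eqref{bound} it is continuous in $s\ge0$, so these minimizers form the trajectory.

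(b) By Remark~\ref{rem:compact}, the traps form an open set of quartics. Adding $z^4+z^2$ in a new variable $z$ turns a trap into a trap. It is therefore enough to find a trap, in some of the variables, in which every constrained coefficient either vanishes or has the prescribed sign. After the other variables are added, a small perturbation gives a trap in ${\cal K}({\cal S})$.

Since $\cal S$ is not cooperative, it contains one of the configurations below, up to the names of the variables. Unless stated otherwise, we use $g=y^4-4y$.

{\em The terms $\pm x_1x_2x_3$ and $\pm x_1x_2x_3y$.} For $j\in\{0,1\}$, take
\[
\varphi=\sum_{i=1}^3(x_i^4+x_i^2)\pm7x_1x_2x_3y^j\,.
\]
The branch $x\equiv0$ has Hessian $(2+12s)I$. It ends with value $0$, whereas $\psi_0(\mp1,1,1)=-1$. For $j=0$, the polynomial $\varphi$ is itself a trap in $x$. For $j=1$, Lemma~\ref{lem:trap} applies.

{\em The terms $\pm x_1^2x_2$ and $\pm x_1^2x_2y$.} For $j\in\{0,1\}$, take
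\[
\varphi=\sum_{i=1}^2(x_i^4+x_i^2)-6x_1^2x_2y^j\,.
\]
There is a branch with $x_1=0$ and $2x_2^3+(1+6s)x_2=3s\eta^j$. On it, $0\le x_2\le3s/(1+6s)$. The Hessian is diagonal, with entries $2(1+6s-6\eta^jx_2)$ and $12x_2^2+2+12s$. Both are positive, because $(1+6s)^2>18s$. The branch ends at $0$ with value $0$, whereas $\psi_0(1,1)=-2$. We conclude as in the previous case. Replacing $x_2$ by $-x_2$ gives the other sign.

{\em The term $+x_1^2x_2^2$.} Take
\[
f=x_1^4+x_2^4+6x_1^2x_2^2-4x_2^2-4x_1\,,
\]
so that $f_{sI}=f+12s\|x\|^2$ up to a constant. There is a branch with $x_2=0$ and $x_1^3+6sx_1=1$. Its Hessian is diagonal, with entries $12x_1^2+24s$ and $2(4x_1^2+2/x_1-4)$. Both are positive, since $4x_1^2+2/x_1\ge3\cdot4^{1/3}>4$. As $f(1,0)=-3>-4=f(0,\sqrt2)$, this is a trap.

{\em The remaining configurations.} These are $+xy$, $\pm x^3y$, and a cubic term $\pm x^3$ together with $-xy$ or $-x^2y^2$. We use the polynomials in the table below, with $g=y^4+y^2$ in the last row. In each row, direct expansion gives
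\[
\psi_s=X^4+P(s)X^2+Q(s)X+\mbox{const}\,.
\]
\[
\begin{array}{llccc}
\mbox{Terms} & \varphi & X & P(0) & Q(s)\\ \hline
\rule{0pt}{13pt}{+xy} & x^4-2x^2-x+xy & x & -2 & \eta-1\\[1mm]
\pm x^3y & x^4+4x^2\pm4x^3y & x\pm\eta & -2 & \pm8\eta(\eta^2-1)\\[1mm]
\pm x^3,\ -xy & x^4\pm4x^3+(4\mp\frac12)x^2-xy & x\pm1 & -2\mp\frac12 & 1-\eta\\[1mm]
\pm x^3,\ -x^2y^2 & x^4\pm4x^3+4x^2-x^2y^2 & x\pm1 & -2 & \pm2s\\[1mm] \hline
\end{array}
\]
In all four rows, $P(0)<0$, $Q(0)=0$, and $Q(s)$ has a constant nonzero sign for $s>0$. For $s>0$, the function $\psi_s$ has a unique global minimizer. It satisfies $QX<0$, and the second derivative there is $8X^2-Q/X>0$. As $s\to0$ it tends to one of the two nondegenerate global minimizers $X=\pm\sqrt{-P(0)/2}$ of $\psi_0$. This gives a regular branch on $[0,\infty)$.

Now add $\varepsilon x$ to $\varphi$ in the first row, and $\varepsilon x^2$ in the other rows. For small $\varepsilon$ this respects the prescribed signs, and the branch persists. The added monomial takes different values at the two minimizers of $\psi_0$. So, for one sign of $\varepsilon$, the branch ends at the higher of the two local minimizers, and Lemma~\ref{lem:trap} gives a trap.
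\proofbox

\subsection{Small conflicting cross terms}

It is suggested in \cite[Section~3.1.1]{BK} that small cross terms favour success. For the polynomials \eqref{diag}, Theorem~\ref{thm:main} reduces this question to a local computation. Only the terms that violate (C2) have to be dominated.

\begin{corollary}\label{cor:small}
Let $f$ be as in \eqref{diag}. Choose $R>0$ with $4a_iR^3\ge2R\sum_j|b_{ij}|+|d_i|$ for all $i$. Let $\gamma_i$ be the sum of $|b_{ij}|$ over those $j\ne i$ with $b_{ij}d_id_j>0$. If
\[
|d_i|>4R\gamma_i\,,\qquad i=1,\ldots,n\,,
\]
then Algorithm~1 solves $f\circ A$ for every invertible $A$.
\end{corollary}
\begin{proof}
We verify Theorem~\ref{thm:main}(iii), assuming after reflections that all $d_i<0$. Let $x$ be a global minimizer of $f_\Sigma$. Stationarity in a coordinate $i$ of largest modulus $\rho$ gives $4a_i\rho^3\le2\rho\sum_j|b_{ij}|+|d_i|$, so $\rho\le R$. Then
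\[
f_\Sigma(|x|)-f_\Sigma(x)\le\sum_{i:\,x_i<0}|x_i|\,(2d_i+4R\gamma_i)\,,
\]
which forces $x\ge0$. If $x_i=0$, then $\partial_if_\Sigma(x)\le d_i+2R\gamma_i<0$. Hence $x>0$. With $H:=\nabla^2f_\Sigma(x)$, stationarity gives
\[
H_{ii}x_i-\sum_{j\ne i}|H_{ij}|x_j=8a_ix_i^3+|d_i|-2\sum_{j\ne i}(b_{ij}+|b_{ij}|)x_j\ge|d_i|-4R\gamma_i>0\,.
\]
Thus ${\rm diag}(x)\,H\,{\rm diag}(x)$ is strictly diagonally dominant with positive diagonal, and $H\succ0$.
\end{proof}

\subsection{Comments on the test problems}

The family in \cite[Section~4.1]{BK} has the form \eqref{diag}, with $b_{ij}<0$ for $i\ne j$ and $d_i>0$. Its sign pattern is cooperative. By Theorem~\ref{thm:signs}(a), the exact trajectory ends at the global minimizer for every $n$, including the instances with up to $5000$ variables computed there. The proof also gives a simple check of a computed answer: the global minimizer is the only stationary point with all coordinates negative.

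The bivariate counterexample in \cite[Section~3.1.1]{BK} has $b_{12}d_1d_2>0$, so it violates (C2). Problem~Q64 violates (C2) as well. By Remark~\ref{rem:diag}, the wrong answer reported for it implies a breakdown after some rescaling of its six variables.

In the random experiments of \cite[Section~4.2.2]{BK}, one has $a_i\ge1$ and $|b_{ii}|\le1$, and $d_i$ is uniform on $[-1,1]$. Suppose that $|b_{ij}|\le\beta\le1/n$ for $i\ne j$. Then $R=5/4$ is admissible in Corollary~\ref{cor:small}, and $4R\gamma_i\le5(n-1)\beta$. So Algorithm~1 finds a global minimizer with probability at least $1-5n(n-1)\beta$. This bound is informative only for very small $\beta$, and it does not explain the failure rates observed for large $\beta$.

\section{Conclusion}
\label{sec:concl}

A single Steklov trajectory may end at the wrong point with no sign of trouble. For normal MQPs with convex leading form, the trajectories in all linear coordinate systems taken together cannot do so: one of them must break down. The reason is a fixed point property of uniform averaging, which holds in every dimension for functions satisfying (G). In fixed coordinates, and among the sign patterns considered here, the method is generically correct exactly on the cooperative ones.

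We have not determined whether the path in Theorem~\ref{thm:connect} can be chosen with positive definite Hessians throughout when $f$ is a generic normal MQP. It also remains to find rules for changing the window that do not use knowledge of the minimizer and that provably enlarge the class of problems solved.

\end{document}
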